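# Towards Calibration-Free Gaze Estimation from Finite Data: Sharp Thresholds for Gaze Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaze decomposition trains a gaze estimator together with one additive bias per subject. It often improves accuracy on new subjects even when the biases are discarded. Chen and Shi explained this in a linear Gaussian model, assuming exactly orthogonal gaze and appearance subspaces, isotropic noise, and infinitely many images per subject. We remove all three assumptions. With $I$ training subjects, gaze decomposition has strictly smaller expected error whenever $\ell(I/D+\sqrt D+11)<1$. Here $D$ is an effective dimension, and $\ell$ is an explicit leakage ratio that vanishes under the earlier assumptions. The coefficients of both $I/D$ and $\sqrt D$ are optimal. When $\ell\le 1/(\sqrt D+A)$ for an absolute constant $A$, the two learning curves cross at most once, and we locate the crossover in closed form to within $O(D)$ subjects. Just above this threshold, the curves can cross more than once. We also give a sufficient condition for nonlinear, non-Gaussian image formation.

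## 1 Introduction

Gaze direction is a useful input for interfaces, robots and behavioral studies. Appearance-based methods recover it from ordinary camera images, but their errors contain a large offset that depends on the user. Calibration removes this offset. In brief interactions there is no time to calibrate, so accuracy without calibration remains important.

Gaze decomposition [1], [2] learns an offset for each training subject along with the estimator. Chen and Shi [1] observed that this helps even if no offset is used in testing. In a linear Gaussian model they proved two statements. Under orthogonality of gaze and appearance, decomposition is never worse once the number of images per subject is infinite. Without orthogonality, it is worse once the number of subjects is also infinite.

Neither statement applies to a finite dataset. For non-orthogonal models, the simulations in [1] suggest that decomposition wins up to some number of subjects and loses afterwards. This leaves three questions. How much non-orthogonality can be tolerated? Is there only one crossover? Where is it?

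We address these questions for finitely many subjects and images, with arbitrary noise covariance. The tolerable leakage turns out to be $1/\sqrt D$ to leading order. Below this level the single crossover is a theorem. Above it, ordinary training can be better with very few subjects, worse with more, and better again with many.

## 2 Related Work

### 2.1 Subject-Dependent Offsets

Offsets are handled in gaze estimation by decomposition [1], [2] and by differential networks [3]. The closest result to ours is Theorem 2 in the supplement of [1].

In panel data terminology, training with and without decomposition gives the within and pooled estimators. Their relation through subject means is classical [4]. Pesaran and Zhou [5] compare them asymptotically as estimators of the common slope. Anchor regression [6] contains both as special cases. Our criterion is prediction on a new subject from the same population, for which the pooled estimator is the consistent one.

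### 2.2 Transitions in Pooled Regression

Yang et al. [7] compare pooling two regression samples with using one of them, and prove a transition from positive to negative transfer in a random-effects model. Their results are high-dimensional limits with covariance eigenvalues bounded above and below. Guan et al. [8] find a transition between merging and ensembling studies as heterogeneity increases. Our results need no bounds on the spectra and include training sets with a single subject.

### 2.3 Least Squares with Random Design

The leading term $V/I$ below is the usual sandwich variance. Non-asymptotic risk bounds and approximations are given in [9]–[11]. To count crossovers we also need the sign of a risk difference when $I$ is far below the dimension, and the change in risk caused by one more subject.

Our use of Jensen's inequality and of leave-one-out exchangeability is in the spirit of [10], [12]. Our counterexample uses the known fact that many weak features act as a ridge penalty [13].

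## 3 Methodology

### 3.1 Image Formation

Following [1], image $j\le J$ of subject $i\le I$ and its gaze label are

$$X_{ij}=W_tt_{ij}+W_cc_i+v_{ij}\in\mathbb R^s,\qquad g_{ij}=t_{ij}+b_i\in\mathbb R^2 .$$

The optic axis $t_{ij}$, appearance $c_i\in\mathbb R^p$, noise $v_{ij}$ and bias $b_i$ are mutually independent centered Gaussians. The matrices $W_t,W_c$ have full column rank. The covariances $\Sigma_t,\Sigma_c,\Sigma_v$ are positive definite, and $\tau=\operatorname{tr}\Sigma_b>0$.

### 3.2 Training and Testing

The estimator $\hat K_{\rm pool}$ minimizes $\sum_{ij}|g_{ij}-KX_{ij}|^2$. The estimator $\hat K_{\rm dec}$ minimizes $\sum_{ij}|g_{ij}-KX_{ij}-\mu_i|^2$ jointly with the offsets $\mu_i$. We allow $J=\infty$, meaning the almost sure limits of these estimators.

Both are tested on a new subject without calibration, using $\mathrm{MSE}(K)=E|g-KX|^2$. The advantage of decomposition is

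$$\Gamma(I)=E\,\mathrm{MSE}(\hat K_{\rm pool})-E\,\mathrm{MSE}(\hat K_{\rm dec}).$$

### 3.3 Leakage and Effective Dimension

The within-subject, between-subject and total image covariances are

$$C=W_t\Sigma_tW_t^\top+\Sigma_v,\qquad B=W_c\Sigma_cW_c^\top,\qquad \Sigma=B+C .$$

The best estimators with ideal calibration and without calibration are $K_0=\Sigma_tW_t^\top C^{-1}$ and $K_*=\Sigma_tW_t^\top\Sigma^{-1}$. Define

$$L=\operatorname{tr}(K_0BK_0^\top),\qquad \Delta=\mathrm{MSE}(K_0)-\mathrm{MSE}(K_*)=\operatorname{tr}(K_0B\Sigma^{-1}BK_0^\top).$$

Thus $L$ is the mean squared offset that appearance induces in the output of $K_0$. Since $K_0=(\Sigma_t^{-1}+W_t^\top\Sigma_v^{-1}W_t)^{-1}W_t^\top\Sigma_v^{-1}$,

$$L=0\iff\Delta=0\iff W_t^\top\Sigma_v^{-1}W_c=0 .$$

For isotropic noise this is the orthogonality condition of [1].

The effective dimension is defined through

$$d=\operatorname{tr}\big(\Sigma^{-1}(B+C/J)\big)\le p+s/J,\qquad D=\max(d,1),\qquad \eta=\min(d,1).$$

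Let $\sigma^2=\operatorname{tr}(\Sigma_t-K_0CK_0^\top)$ be the error with ideal calibration, and let $M=\sigma^2\operatorname{tr}(\Sigma C^{-1})$. For $J>s+4$, the **leakage ratio** is

$$\ell=\frac1\tau\left(L+\frac{M}{\eta\,(J-s-4)}\right).$$

In particular, $\ell=L/\tau$ when $J=\infty$. Finally, the variance constants of the two estimators are $U=M/(J-1)$ and

$$V=\frac sJ\,\mathrm{MSE}(K_*)+\Big(1-\frac1J\Big)\Big[\operatorname{tr}(\Sigma^{-1}B)\big(\tau+\operatorname{tr}(K_*BK_*^\top)\big)+\operatorname{tr}(K_*B\Sigma^{-1}BK_*^\top)\Big].$$

## 4 Theoretical Analysis

Proofs are in the Supplementary Material. An absolute constant depends on no parameter of the model, and on neither $I$ nor $J$.

### 4.1 When Decomposition Helps

**Theorem 1.** *Let $s+4<J\le\infty$ and $I\ge1$. Then $\Gamma(I)>0$ whenever*

$$\ell\left(\frac ID+\sqrt D+11\right)<1. \tag{1}$$

The setting of [1] has $\ell=0$, so (1) holds for every $I$. In that setting $\hat K_{\rm dec}=K_*$, so the weak inequality even holds for each training set.

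### 4.2 The Crossover

The next result places no restriction on the leakage.

**Theorem 2.** *There is an absolute constant $A_0\ge1$ such that, for $2\le J\le\infty$ and $I\ge A_0D$,*

$$\Big|\Gamma(I)+\Delta-\frac{V-U}{I}\Big|\le A_0\frac{(V+U)D}{I^2}, \tag{2}$$

$$\Big|\Gamma(I)-\Gamma(I+1)-\frac{V-U}{I^2}\Big|\le A_0\frac{V+U}{I^2}\sqrt{\frac DI}. \tag{3}$$

One consequence is that orthogonality alone is insufficient when $J$ is finite. Scaling up $\Sigma_c$ in an orthogonal model keeps $V$ bounded and sends $U$ to infinity. Once $U>V$, decomposition loses for all large $I$.

Our main result determines the entire comparison.

**Theorem 3.** *There is an absolute constant $A$ with the following property. Suppose that $s+4<J\le\infty$ and*

$$\ell\le\frac1{\sqrt D+A}. \tag{4}$$

1. *If $W_t^\top\Sigma_v^{-1}W_c=0$, then $\Gamma(I)>0$ for all $I\ge1$.*
2. *Otherwise there is an integer $I^*$ such that $\Gamma(I)>0$ for $1\le I<I^*$, $\Gamma(I^*)\ge0$, and $\Gamma(I)<0$ for $I>I^*$. It satisfies*

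$$\Big|I^*-\frac{V-U}{\Delta}\Big|\le AD. \tag{5}$$

The proof shows that $(V-U)/\Delta\ge D/(2\ell)$, so the relative error in (5) is at most $2A\ell$. For $J=\infty$ and models approaching a fixed orthogonal one, $I^*\sim\tau d/\Delta$. The crossover therefore grows as the inverse square of the overlap between the two subspaces.

### 4.3 Sharpness

**Theorem 4.** *Let $J=\infty$.*

1. *For every $\gamma>1$ there is a sequence of models with $D\to\infty$ and $\ell\sqrt D\to\gamma$ along which, for each fixed $I$, eventually $\Gamma(I)<0<\Gamma(\lceil D\rceil)$. In each model, $\Gamma$ is negative for all sufficiently large arguments.*
2. *For all integers $p\ge1$ and $k\ge\sqrt p+A$ there is a sequence of models satisfying (4) with $\ell=1/k$, $D\to p$, $V/\Delta\to kp$ and $I^*\ge kp+p$.*

By part 1, the coefficient of $\sqrt D$ in (1) and (4) cannot be reduced, whatever additive constant is used. By part 2, the error in (5) has the correct order. In the models of part 2, (5) also gives $\ell(I^*+1)/D\to1$ as $k\to\infty$ with $p$ fixed. Hence the coefficient of $I/D$ in (1) cannot be reduced either.

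### 4.4 Nonlinear Image Formation

Now let $X\in\mathbb R^s$ be any fixed feature vector of the image. Subject $i$ has a distribution $Q_i$ of pairs $(X,t)$, and $g=t+b_i$. The pairs $(Q_i,b_i)$ are i.i.d. The bias $b_i$ is centered and independent of $Q_i$, with $E|b_i|^2=\tau\in(0,\infty)$.

Assume that $E|X|^4$ and $E|t|^2$ are finite and that $X$ has invertible covariance under each $Q_i$. Assume also that the least squares affine fit of $t$ under $Q_i$ is $K_0X+m_i$, with a common slope $K_0$. The offset $m_i$ may depend on $Q_i$ in any way.

Write $\bar X_i=E_{Q_i}X$, $H_i=E_{Q_i}XX^\top$ and $\Sigma=EH_1$. Suppose that $d=E\bar X_1^\top\Sigma^{-1}\bar X_1>0$, and set

$$D=\max(d,1),\qquad \ell=\frac{E|m_1|^2}{\tau},\qquad r=\frac{E\bar X_1^\top\Sigma^{-1}H_1\Sigma^{-1}\bar X_1}{d}-1 .$$

**Theorem 5.** *In this model with $J=\infty$, $\Gamma(I)>0$ whenever*

$$\ell<\max\left\{\frac{D}{(1+\sqrt D)(I+r)},\ \frac{DI}{(I+r)^2}\right\}.$$

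In the Gaussian model, $r\le d+1$.

## 5 Conclusion

Decomposition pays a fixed cost $\Delta$ for ignoring differences between subjects. In return it saves about $(V-U)/I$ in estimation error, mainly by not fitting their unobservable biases. We have shown that this balance decides the comparison at every sample size when the leakage is below $1/\sqrt D$ to leading order, and that this threshold is sharp.

The analysis concerns linear estimators on fixed features and does not cover feature learning. We have not computed $A_0$ or $A$, and we do not claim that the dependence of $\ell$ on $J$ is optimal. The nonzero overlaps simulated in [1] are too large for (4). For such models, Theorem 2 still applies once $I\ge A_0D$.

---

# Supplementary Material: Detailed Theoretical Analysis

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $\|\cdot\|$ for the operator norm, and $\|Y\|_q=(E|Y|^q)^{1/q}$. The identity matrix is $\mathrm{Id}$. Constants in $O(\cdot)$ are absolute.

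## S.1 Preliminaries

The errors and all scalar parameters are unchanged by an invertible linear transformation of the images. Except in Section S.5, we therefore take $\Sigma=\mathrm{Id}$. Then $\mathrm{MSE}(K)-\mathrm{MSE}(K_*)=|K-K_*|^2$.

The subject mean $\bar X_i$ has covariance $P=B+C/J$, with trace $d$. Since $P\preceq\mathrm{Id}$, we have $B\preceq P\preceq\eta\,\mathrm{Id}$. Consequently

$$\vartheta:=(K_*-K_0)^\top=-BK_0^\top,\qquad \Delta=|\vartheta|^2\le\eta L. \tag{6}$$

Put $a_i=W_cc_i$, $z_{ij}=X_{ij}-a_i$ and $\varepsilon_{ij}=t_{ij}-K_0z_{ij}$. By Gaussianity, $\varepsilon_{ij}$ is independent of $z_{ij}$. Also $E|\varepsilon_{ij}|^2=\sigma^2$, and

$$g_{ij}=K_0X_{ij}+(b_i-K_0a_i)+\varepsilon_{ij}.$$

Let $\mathcal F$ be the $\sigma$-field generated by all the $a_i$ and $z_{ij}$.

**Training with decomposition.** An orthogonal transformation in the index $j$ splits each subject's data into its mean and $J-1$ contrasts. The $n=I(J-1)$ contrasts $(\tilde z,\tilde\varepsilon)$ are independent copies of $(z_{11},\varepsilon_{11})$. They are independent of the means and of all $a_i,b_i$. Thus $S=\sum\tilde z\tilde z^\top$ is Wishart with $n$ degrees of freedom and scale $C$, and

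$$\delta:=(\hat K_{\rm dec}-K_0)^\top=S^{-1}\sum\tilde z\tilde\varepsilon^\top,\qquad E[\delta\mid\mathcal F]=0,\qquad E[\delta\delta^\top\mid\mathcal F]=\sigma^2S^{-1}. \tag{7}$$

Each $(S^{-1})_{kk}$ is distributed as $(C^{-1})_{kk}/\chi^2_{n-s+1}$ [14, Ch. 3]. For $n>s+3$, the inverse moments of $\chi^2$ and Minkowski's inequality give

$$\sigma^2E\operatorname{tr}S^{-1}=\frac M{n-s-1},\qquad \sigma^2\|\operatorname{tr}S^{-1}\|_2\le\frac M{n-s-3}. \tag{8}$$

For $J=\infty$, read $\bar X_i=a_i$, $\bar\varepsilon_i=0$, $\delta=0$, $S^{-1}=0$ and $S/(IJ)=C$ throughout.

**Training without decomposition.** Let $\rho_{ij}=g_{ij}-K_*X_{ij}$, and define

$$H_i=\frac1J\sum_jX_{ij}X_{ij}^\top,\qquad \xi_i=\frac1J\sum_jX_{ij}\rho_{ij}^\top .$$

For $J=\infty$ these are conditional expectations given the subject. The pairs $(H_i,\xi_i)$ are i.i.d., with $EH_i=\mathrm{Id}$ and $E\xi_i=0$. Writing $\bar H,\bar\xi$ for their averages over subjects,

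$$w:=(\hat K_{\rm pool}-K_*)^\top=\bar H^{-1}\bar\xi,\qquad \bar H=\hat P+\frac S{IJ},\qquad \hat P=\frac1I\sum_i\bar X_i\bar X_i^\top .$$

With $R(I)=E|w|^2$, Eqs. (7) and (8) yield

$$\Gamma(I)=R(I)-\Delta-\frac M{n-s-1}. \tag{9}$$

To compute $E|\xi_1|^2$, consider $E(X_{1j}^\top X_{1k})(\rho_{1j}^\top\rho_{1k})$. For $j=k$ it equals $s\,\mathrm{MSE}(K_*)$, because $X_{1j}$ and $\rho_{1j}$ are independent. For $j\ne k$, Isserlis' formula gives $\operatorname{tr}B\,(\tau+\operatorname{tr}(K_*BK_*^\top))+|BK_*^\top|^2$. Hence $E|\xi_1|^2=V$.

Since $\mathrm{MSE}(K_*)\ge\tau$, we have $V\ge\tau d=\tau\eta D$. Together with (6), this gives for $J>s+4$

$$\Delta+\frac M{J-s-4}\le\eta\tau\ell\le\frac{V\ell}D. \tag{10}$$

## S.2 Lower Bounds at Every Sample Size

**Lemma 1.** *Let $H$ be a random positive definite matrix and $Y$ a random matrix with $0<E|Y|^2<\infty$. They may be dependent. If $E\langle Y,HY\rangle\le\mu E|Y|^2$, then $E\langle Y,H^{-k}Y\rangle\ge\mu^{-k}E|Y|^2$ for $k=1,2$.*

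*Proof.* The map $f\mapsto E\langle Y,f(H)Y\rangle/E|Y|^2$ is integration against a probability measure on $(0,\infty)$ with mean at most $\mu$. Apply Jensen's inequality to $f(x)=x^{-k}$. ∎

**Lemma 2.** *Whenever $n>s+3$,*

$$0\le E\langle\bar\xi,(\bar H-\mathrm{Id})\bar\xi\rangle\le\frac{(d+3)V}{I^2},\qquad R(I)\ge\frac{VI}{(I+d+3)^2}.$$

*Proof.* Let $(x,\rho)\in\mathbb R^s\times\mathbb R$ be centered and jointly Gaussian with $Q=Exx^\top\preceq P$. Put $\alpha=E\rho^2$, $\phi=Ex\rho$ and $y=x\rho-\phi$. Isserlis' formula gives $E|y|^2=\alpha\operatorname{tr}Q+|\phi|^2$ and

$$E\,y^\top(xx^\top-Q)y=\operatorname{tr}Q\cdot E|y|^2+\big[\alpha\operatorname{tr}Q^2+|\phi|^2\operatorname{tr}Q+4\phi^\top Q\phi\big].$$

We have $\|Q\|\le1$ and $|\phi|^2\le\alpha\|Q\|$. The bracket is therefore at most $2\alpha\operatorname{tr}Q+4|\phi|^2\le3E|y|^2$. So the displayed moment lies between $0$ and $(d+3)E|y|^2$.

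Splitting into the mean and contrasts gives $H_1=\sum_lx_lx_l^\top$ and $\xi_1=\sum_lx_l\rho_l^\top$, with independent Gaussian pairs $(x_l,\rho_l)$. Each $x_l$ has covariance $P$ or $C/J\preceq P$. For $J=\infty$, the contrasts contribute constants.

Second and third central moments add over independent summands. Summing over $l$ and over the two gaze coordinates gives

$$0\le E\langle\xi_1,(H_1-\mathrm{Id})\xi_1\rangle\le(d+3)V.$$

Averaging $I$ subjects divides this third moment by $I^2$, which is the first claim. Since $E|\bar\xi|^2=V/I$, the second follows from Lemma 1 with $k=2$ and $\mu=1+(d+3)/I$. ∎

For $I$ below $\sqrt D$, Lemma 2 is too weak. In that range we compare the two estimators on the same training set.

**Lemma 3.** *If $J>s+4$ and $\ell(1+\sqrt D)(I+d+1)<D$, then $\Gamma(I)>0$.*

*Proof.* Put $h_i=\bar H^{-1}\bar X_i/I$. Subtracting the normal equations of the two estimators gives

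$$\hat w:=(\hat K_{\rm pool}-\hat K_{\rm dec})^\top=\sum_ih_i(\bar g_i-\hat K_{\rm dec}\bar X_i)^\top=\sum_ih_i(b_i+m_i)^\top,$$

where $m_i=\bar\varepsilon_i-K_0a_i-\delta^\top\bar X_i$. We may assume $E|\hat w|^2<\infty$, since otherwise $\Gamma(I)=+\infty$. As $w=\hat w-(\vartheta-\delta)$,

$$\Gamma(I)=E|\hat w|^2-2E\langle\hat w,\vartheta-\delta\rangle .$$

The $b_i$ are centered and independent of each other and of all the $h_k$, $m_k$ and $\delta$. They contribute $I\tau E|h_1|^2$ to the first term and nothing to the second. Since $h_1$ is $\mathcal F$-measurable,

$$\Gamma(I)\ge I\big(\tau E|h_1|^2-2Eh_1^\top\zeta\big)=I\tau\big(\|h_1-\zeta/\tau\|_2^2-\|\zeta/\tau\|_2^2\big), \tag{11}$$

where, by (7),

$$\zeta=E[(\vartheta-\delta)m_1\mid\mathcal F]=-\vartheta K_0a_1+\sigma^2S^{-1}\bar X_1 .$$

The matrix $S$ is independent of $\bar X_1$, and $\operatorname{tr}(S^{-1}PS^{-1})\le\eta(\operatorname{tr}S^{-1})^2$. Using (6), (8) and $n\ge J-1$,

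$$\|\zeta\|_2\le\sqrt{\Delta L}+\frac{\sqrt\eta\,M}{n-s-3}\le\sqrt\eta\,\tau\ell,\qquad E\bar X_1^\top\zeta=\Delta+\sigma^2E\operatorname{tr}(S^{-1}P)\le\eta\tau\ell. \tag{12}$$

Independence and the Gaussian fourth moment also give

$$E\bar X_1^\top\bar H\bar X_1=d+\frac{d^2+\operatorname{tr}P^2}I\le d\Big(1+\frac rI\Big),\qquad r=d+1.$$

Lemma 1 with $k=1$ now shows

$$E\bar X_1^\top h_1\ge\frac d{I+r}. \tag{13}$$

By Cauchy–Schwarz, (12), (13), $d=\eta D$ and the hypothesis,

$$\|h_1-\zeta/\tau\|_2\ge\frac{E\bar X_1^\top(h_1-\zeta/\tau)}{\sqrt d}\ge\sqrt{\frac\eta D}\Big(\frac D{I+r}-\ell\Big)>\sqrt\eta\,\ell\ge\|\zeta/\tau\|_2. \tag{14}$$

Thus the right side of (11) is positive. ∎

**Proof of Theorem 1.** Write $x=\sqrt D\ge1$. If $I\le x+3$, then

$$(1+x)(I+d+1)\le x^3+2x^2+5x+4\le D(x+11)<D/\ell,$$

so Lemma 3 applies. Here $D/\ell=\infty$ if $\ell=0$.

If $I>x+3$, we use $D+3\le4D$ and $D+3\le x(x+3)$ to obtain

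$$\frac{(I+D+3)^2}I\le I+8D+x(D+3)\le I+D(x+11)<D/\ell .$$

Lemma 2, (9) and (10) then give

$$\Gamma(I)\ge V\left[\frac I{(I+D+3)^2}-\frac\ell D\right], \tag{15}$$

and the right side is positive. ∎

Note that (15) itself holds for all $I\ge1$ when $J>s+4$, without assuming (1).

## S.3 Many Subjects

We use three known facts. In each, $q\ge2$ is fixed and constants depend only on $q$.

**(F1)** The sample covariance $\hat Q$ of $N$ independent $\mathcal N(0,Q)$ vectors satisfies [15, Cor. 2]

$$\big(E\|\hat Q-Q\|^q\big)^{1/q}\le c_q\Big(\sqrt{\|Q\|\operatorname{tr}Q/N}+\operatorname{tr}Q/N\Big).$$

**(F2)** Let $\omega$ be the least eigenvalue of the sample covariance of $N$ standard Gaussian vectors in $\mathbb R^k$, with $2\le k\le N$. A bound of Chen and Dongarra [16, Prop. A.3] gives

$$\Pr(\omega\le u)\le\Big(\frac{eN\sqrt u}{N-k+1}\Big)^{N-k+1}.$$

Integrating, $\|\omega^{-1}\|_q\le c_q$ whenever $N\ge\max(2k,4q)$. For $k=1$ this conclusion follows from the inverse moments of $\chi^2_N$.

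**(F3)** A polynomial $Y$ of degree at most two in Gaussian variables satisfies $\|Y\|_q\le(q-1)\|Y\|_2$ [17, Thm. 5.10]. By Minkowski's inequality, this also holds for vector-valued $Y$.

**Lemma 4.** *There is an absolute constant $A_1$ such that the following holds for $I\ge A_1D$. For each deterministic $s\times2$ matrix $x$ with $|x|=1$, the sixteenth moments of*

$$\sqrt{I/D}\,\|\bar H-\mathrm{Id}\|,\quad \frac{\|H_1\|}D,\quad \frac{|H_1x|}{\sqrt D},\quad \frac{|\xi_1|}{\sqrt V},\quad \sqrt{I/V}\,|\bar\xi|,\quad \|\bar H^{-1}\|$$

*are bounded by an absolute constant.*

*Proof.* The matrix $\hat P$ is a sample covariance of $I$ vectors with covariance $P$. The matrix $S/(IJ)$ is a sample covariance of $n$ vectors with covariance $\mathrm{Id}-P$. Since $d\ge s/J$, we have $s/n\le2d/I$. Thus (F1) bounds every fixed $L^q$ norm of $\|\bar H-\mathrm{Id}\|$ by a constant times $\sqrt{D/I}+D/I$, for all $I\ge1$. This handles the first variable and, with $I=1$, the second.

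For the third, use $|H_1x|^2\le\|H_1\|\langle x,H_1x\rangle$. By Jensen's inequality, the moments of $\langle x,H_1x\rangle$ are at most those of $|x^\top X_{11}|^2$, which are bounded. The fourth and fifth variables are covered by (F3).

For the last, let $\mathcal E$ be the span of the eigenvectors of $P$ with eigenvalue above $1/2$. Its dimension is at most $2d$. We have

$$\frac S{IJ}\succeq\omega(\mathrm{Id}-P),\qquad u^\top\hat Pu\ge\frac{\omega'}2|u|^2\quad(u\in\mathcal E).$$

Here $\omega$ and $\omega'$ are as in (F2), with $(N,k)=(n,s)$ and $(I,\dim\mathcal E)$. We set $\omega=1$ if $J=\infty$, and $\omega'=1$ if $\mathcal E=\{0\}$.

Suppose $u^\top\bar Hu\le1$, and write $u=u'+u''$ with $u'\in\mathcal E$ and $u''\perp\mathcal E$. Then $|u''|^2\le2/\omega$, and $|\hat P^{1/2}u'|\le1+\|\hat P\|^{1/2}|u''|$. Taking the supremum of $|u|^2$ gives

$$\|\bar H^{-1}\|\le\frac2\omega+\frac4{\omega'}\Big(1+\frac{2\|\hat P\|}\omega\Big).$$

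For large enough $A_1$, (F2) applies to both $\omega$ and $\omega'$ with $q=48$. Hölder's inequality and (F1) finish the proof. ∎

**Proof of Theorem 2.** Let $I\ge\max(A_1,8)D$. The number $\kappa=(s+1)/(J-1)$ is at most $4s/J\le4D\le I/2$. In particular $n>s+3$. The last term of (9) equals $U/(I-\kappa)$, and

$$\frac U{I-\kappa}=\frac UI\big(1+O(D/I)\big),\qquad \frac U{I-\kappa}-\frac U{I+1-\kappa}=\frac U{I^2}\big(1+O(D/I)\big).$$

It therefore suffices to prove

$$R(I)=\frac VI\big(1+O(D/I)\big),\qquad R(I)-R(I+1)=\frac V{I^2}\big(1+O(\sqrt{D/I})\big). \tag{16}$$

For the first estimate, insert the identity

$$x^{-2}=1-2(x-1)+(x-1)^2(2x^{-1}+x^{-2})$$

into $R(I)=E\langle\bar\xi,\bar H^{-2}\bar\xi\rangle$. The first term gives $V/I$. The second gives $O(VD/I^2)$ by Lemma 2. The third gives $O(VD/I^2)$ by Lemma 4 and Hölder's inequality.

For the second estimate, let $\bar H$ and $w$ now refer to $I+1$ subjects. Let $w_{(i)}$ be the pooled error matrix with subject $i$ omitted. Put $y_i=I(w-w_{(i)})$, and let $\bar y$ be the average of the $y_i$. By exchangeability,

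$$R(I)-R(I+1)=\frac{E|y_1|^2}{I^2}-\frac2IE\langle w,\bar y\rangle. \tag{17}$$

The normal equations give

$$\frac{I+1}I\,\bar Hy_i=\xi_i-H_iw_{(i)}. \tag{18}$$

By Lemma 4, $\|w_{(1)}\|_8$ and $\|w\|_8$ are $O(\sqrt{V/I})$. Since $w_{(1)}$ is independent of $H_1$, the same lemma gives $\|H_1w_{(1)}\|_8=O(\sqrt{DV/I})$. From (18),

$$y_1-\xi_1=\bar H^{-1}\Big[\Big(\frac I{I+1}\mathrm{Id}-\bar H\Big)\xi_1-\frac I{I+1}H_1w_{(1)}\Big].$$

Hölder's inequality yields $\|y_1-\xi_1\|_4=O(\sqrt{DV/I})$. It follows that

$$E|y_1|^2=V\big(1+O(\sqrt{D/I})\big),\qquad E\langle y_1,H_1y_1\rangle=O(DV).$$

It remains to bound the cross term in (17). Substitute $w_{(i)}=w-y_i/I$ in (18) and sum over $i$. Since $\sum_i(\xi_i-H_iw)=0$, we obtain

$$\bar y=\frac1{(I+1)^2}\,\bar H^{-1}\sum_iH_iy_i .$$

Cauchy–Schwarz for the positive semidefinite forms $H_i$ now gives

$$|E\langle w,\bar y\rangle|\le\frac{\big(E\langle w,\bar H^{-1}w\rangle\big)^{1/2}\big(E\langle y_1,H_1y_1\rangle\big)^{1/2}}{I+1}=O\Big(\frac VI\sqrt{\frac DI}\Big).$$

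Inserting these bounds in (17) proves (16). ∎

## S.4 Uniqueness and Location of the Crossover

**Proof of Theorem 3.** Set $A_2=36A_0^2$ and $A=2A_2+12$. By (4) and Theorem 1, $\Gamma(I)>0$ for all $I\le2A_2D$.

By (10), $U\le V\ell/D\le V/2$. Hence $V+U\le3(V-U)$. For $I\ge A_2D$, (3) therefore gives

$$\Gamma(I)-\Gamma(I+1)\ge\frac{V-U}{2I^2}>0.$$

By (2), $\Gamma(I)\to-\Delta$. So $\Gamma$ is positive up to $2A_2D$, and decreases strictly to $-\Delta$ from $A_2D$ onwards. This proves part 1. It also proves the sign pattern in part 2, with $I^*\ge A_2D$.

Let $N=(V-U)/\Delta$, which is at least $D/(2\ell)$ by (10). Applying (2) at $I^*$ and at $I^*+1$ gives

$$I^*\le N\Big(1+\frac{3A_0D}{I^*}\Big),\qquad I^*+1>N\Big(1-\frac{3A_0D}{I^*+1}\Big).$$

The second inequality implies $N\le2(I^*+1)\le4I^*$. Substituting this in the two error terms,

$$N-6A_0D-1\le I^*\le N+12A_0D.$$

This proves (5). ∎

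## S.5 Extremal Models

**Proof of Theorem 4.** Take $s=p+2$, with standard basis $u_1,\dots,u_s$. For $0<\beta^2<3/4$, set

$$W_t=\big[\beta u_1+\tfrac12u_{p+1},\ \tfrac12u_{p+2}\big],\qquad \Sigma_t=\mathrm{Id},\qquad \Sigma_v=\mathrm{Id}-W_tW_t^\top\succ0,$$

$$W_c=[u_1,\dots,u_p],\qquad \Sigma_c=\operatorname{diag}(\lambda_1,\dots,\lambda_p),\qquad \tau=1.$$

A change of image coordinates makes the noise isotropic if desired. In the present coordinates $C=\mathrm{Id}$, $K_0=W_t^\top$, $\ell=L=\lambda_1\beta^2$, and $d=\sum_l\lambda_l/(1+\lambda_l)$.

Let $Y$ have rows $a_i^\top$, and let $\mu$ have rows $(b_i-K_0a_i)^\top$. Put $G=(I\cdot\mathrm{Id}+YY^\top)^{-1}$. Since $J=\infty$, we have $\hat K_{\rm dec}=K_0$ and $\hat w=Y^\top G\mu$. Expanding the MSE around $K_0$,

$$\Gamma(I)=E|\Sigma^{1/2}\hat w|^2+2E\operatorname{tr}(K_0B\hat w). \tag{19}$$

*Part 1.* For a large integer $k$, choose

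$$p=2k^2+1,\qquad \lambda_1=2k,\qquad \lambda_2=\dots=\lambda_p=1,\qquad L=\gamma/k.$$

Then $k^2<d<k^2+1$, so $\ell\sqrt D\to\gamma$. Write $Y=[\sqrt{2k}\,x,\ Z,\ 0]$, where $x\in\mathbb R^I$ and $Z\in\mathbb R^{I\times2k^2}$ have independent standard Gaussian entries. Averaging (19) over the biases gives

$$\Gamma(I)=E\operatorname{tr}\Big[G\big(2k(1+2k)xx^\top+2ZZ^\top\big)G\big(\mathrm{Id}+Lxx^\top\big)\Big]-4\gamma\,Ex^\top Gx .$$

Fix $I$ and let $k\to\infty$. Both $ZZ^\top/(2k^2)$ and $2k^2G$ converge to $\mathrm{Id}$ in probability. Their moments of any fixed order are eventually bounded, by (F1), (F2) and $G\preceq(ZZ^\top)^{-1}$. Uniform integrability therefore gives

$$k^2\,\Gamma(I)\to E\big[|x|^2+I-2\gamma|x|^2\big]=2I(1-\gamma)<0 .$$

On the other hand, (15) gives $\Gamma(\lceil D\rceil)\ge(V/D)(1/4-o(1))>0$. Finally, in each model $\Gamma(I)\to-\Delta<0$ as $I\to\infty$, by (2).

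*Part 2.* Take $\lambda_1=\dots=\lambda_p=\lambda\to\infty$ and $L=1/k$. Since $D\le p$, condition (4) holds. Directly from the definitions, $D\to p$, $V\to p$ and $\Delta=L\lambda/(1+\lambda)\to1/k$.

Let $I=kp+p$, and write $Y=[\sqrt\lambda\,Z,\ 0]$ with $Z$ a standard Gaussian $I\times p$ matrix. The excess error $R(I)$ is at least the variance contributed by the biases:

$$R(I)\ge E\operatorname{tr}\big[\lambda(1+\lambda)Z^\top Z\,(I\cdot\mathrm{Id}+\lambda Z^\top Z)^{-2}\big].$$

By Fatou's lemma,

$$\liminf_{\lambda\to\infty}R(I)\ge E\operatorname{tr}(Z^\top Z)^{-1}=\frac p{kp-1}>\frac1k .$$

Hence $\Gamma(kp+p)>0$ for all large $\lambda$, which gives $I^*\ge kp+p$. ∎

## S.6 General Image Formation

**Proof of Theorem 5.** Take $\Sigma=\mathrm{Id}$ and $\eta=\min(d,1)$. The matrix $P=E\bar X_1\bar X_1^\top$ satisfies $P\preceq\mathrm{Id}$ and $\operatorname{tr}P=d$, so $P\preceq\eta\,\mathrm{Id}$.

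The common slope assumption gives $\hat K_{\rm dec}=K_0$ and $E_{Q_i}Xt^\top=H_iK_0^\top+\bar X_im_i^\top$. With $h_i=\bar H^{-1}\bar X_i/I$, it follows that

$$\hat w=\sum_ih_i(b_i+m_i)^\top,\qquad \vartheta=(K_*-K_0)^\top=E\bar X_1m_1^\top .$$

The derivation of (11) used only that the biases are centered and independent of everything else. So (11) holds with $\zeta=\vartheta m_1$.

Put $L=\tau\ell$. By Cauchy–Schwarz,

$$\Delta=|\vartheta|^2=E\bar X_1^\top\zeta\le\sqrt{\eta\Delta L}.$$

Thus $E\bar X_1^\top\zeta=\Delta\le\eta L$ and $\|\zeta\|_2\le\sqrt{\Delta L}\le\sqrt\eta\,L$. These are the bounds in (12).

Independence of the subjects gives $E\bar X_1^\top\bar H\bar X_1=d(1+r/I)$. Lemma 1 then gives (13) with the present $r$. If $\ell(1+\sqrt D)(I+r)<D$, the chain (14) applies and $\Gamma(I)>0$.

If instead $\ell<DI/(I+r)^2$, we keep only the variance due to the biases. By (13) and Cauchy–Schwarz,

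$$R(I)\ge I\tau E|h_1|^2\ge\frac{I\tau d}{(I+r)^2}>\eta\tau\ell\ge\Delta .$$

So $\Gamma(I)=R(I)-\Delta>0$ in this case as well. ∎
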